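# Consistent Shape Maps with Sample Selection: A Computational Threshold at One Third

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that maps are given between all pairs of $n$ shapes. Huang and Guibas showed that a semidefinite program recovers the cycle-consistent ground truth when every sample has fewer than $n/4$ incorrect correspondences. Their example for the tightness of this bound has two equally good answers. It leaves open what can be computed beyond 25% when the input does determine the answer.

We settle this question for their formulation with sample selection, on the complete model graph. With fewer than $n/3$ errors per sample, a polynomial-time algorithm finds every correspondence that the input and the error bound determine. With $n/3$ errors per sample the problem is NP-hard. Moreover, unless NP = RP, no polynomial-time algorithm can then guarantee an error rate of $1/3-\epsilon$, even when the ground truth is the only answer with at most $(1/2-\epsilon)n$ errors per sample. When all samples must be matched, the algorithm is unchanged, and we prove hardness at $4n/11$.

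## 1 Introduction

Cycle-consistency makes a network of shape maps redundant, and this redundancy can be used to correct errors. Huang and Guibas [HG13] made this precise for adversarial errors. Let $\lambda$ be the algebraic connectivity of the model graph, whose edges carry the input maps. When all samples are to be matched, their semidefinite program (SDP) returns the ground truth if each sample has fewer than $\lambda/4$ errors. No input map needs to be entirely correct. On the complete graph $\lambda=n$, and the tolerance is 25%.

At 25%, errors can collude across a bisection of the collection and make two answers indistinguishable. This limits uniqueness in the worst case, but it does not limit computation. Many inputs with more errors still have only one explanation, and an ambiguous input may still determine most correspondences.

In this paper, we ask how many errors an efficient algorithm can handle if it must recover whatever the input determines. We use the general formulation of [HG13], in which $m_0$ of the $m$ samples on each shape are selected and matched. We prove three results.

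- **Below one third.** With fewer than $\lambda/3$ errors per sample, all determined correspondences can be found in polynomial time. This holds for every $m_0\le m$, on model graphs with $\lambda=\Omega(n)$ and, for bijective inputs, on sufficiently strong regular expanders (Theorem 4.1). The SDP can fail just above 25% even when the answer is unique.
- **At one third.** On the complete graph, $n/3$ errors per sample make the problem NP-hard. Unless NP = RP, the best error rate that can be guaranteed efficiently is that of returning the input unchanged, even under a strong uniqueness promise. This holds for the choice $m_0=m/4$ of [HG13], and also when only an arbitrarily small fixed fraction of the samples is discarded (Theorem 5.1).
- **Without selection.** For $m_0=m$ on the complete graph, we prove NP-hardness at $4n/11$ (Theorem 6.1). In this special case we locate the threshold only within $[1/3,4/11]$.

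The constant $1/3$ has a simple source. Below it, two plausible ways of following a point through the collection either never meet or coincide on more than a third of the shapes. No candidate can therefore meet three disjoint others. The conflicts form a claw-free graph, in which stable sets can be optimized efficiently.

### 1.1 Related work

Most improvements on [HG13] assume random errors. Chen, Guibas and Huang [CGH14] showed that an SDP then tolerates an error rate tending to one. Random models have also been analyzed for spectral methods [Lin20], linear programs [DK21] and projected power iterations [HL26]. For adversarial errors, Lerman and Shi [LS22] give guarantees that require many cycles of entirely correct maps. We know of no earlier algorithm reaching $1/3$, or matching hardness result, in the per-sample model of [HG13].

Min-max correlation clustering also bounds the disagreements at each point. It is NP-hard [PM18] and has a 3-approximation [CRS25]. Its clusters are unconstrained, whereas ours contain exactly one sample per shape, and those results do not locate the threshold studied here.

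Several of our tools are known. We use the stable set algorithm for claw-free graphs [Min80, NT01, FOS14]. Our enumeration of candidates on dense graphs adapts exhaustive sampling [AKK99] and the two-stage voting of Balcan et al. [BBB\*13]. On expanders it borrows the local-to-global argument for unique games [AKK\*08] and iterative decoding [SS96]; see [DHK\*19] for related list decoding. Our variable rings descend from the classical reduction to three-dimensional matching [GJ79], and we use padding to make approximate witnesses hard, as in [SY13]. The new ingredients are the claw-free structure and a reduction that stays within the error budget $n/3$ at every sample.

## 2 Problem Statement and Overview

### 2.1 Terminology

**Shapes and maps.** There are $n$ shapes $S_1,\dots,S_n$, each with $m$ samples. The model graph $\mathcal G$ is connected and has a symmetric edge set $\mathcal E$. Its Laplacian has second smallest eigenvalue $\lambda$. Each $(i,j)\in\mathcal E$ carries an input map $\phi_{ij}:S_i\to S_j$. The input is *bijective* if $\phi_{ji}=\phi_{ij}^{-1}$ on every edge. As in the recovery theory of [HG13], only the maps are used, and distances between samples play no role.

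**Track.** A track $c$ chooses one sample $c(i)\in S_i$ on each shape. Two tracks *meet* if they share a sample. Cycle-consistent one-to-one maps between $m_0$-element subsets of the shapes are equivalent to $m_0$ disjoint tracks.

**Error.** We count errors with the weights of [HG13]. For $s\in S_i$ and $t\in S_j$, put

$$
w_{ij}(s,t)=\begin{cases}1&\text{if }\phi_{ij}(s)\ne t,\\ 1/2&\text{if }\phi_{ij}(s)=t\text{ and }t\text{ has another preimage},\\ 0&\text{otherwise.}\end{cases}
$$

Let $e_{ij}(s,t)=\tfrac12\big(w_{ij}(s,t)+w_{ji}(t,s)\big)$ and

$$
\mathrm{err}_i(c)=\sum_{j:(i,j)\in\mathcal E}e_{ij}(c(i),c(j)).
$$

For bijective inputs, this is the number of neighbors $j$ with $\phi_{ij}(c(i))\neq c(j)$.

### 2.2 Input and output

The input consists of the maps, a number $m_0\le m$ and a tolerance $k$. Following [HG13], the first $m_0$ samples of $S_1$ must be selected. We call them *roots*. The *basic setting* is the special case $m_0=m$.

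**Definition 1.** A track is *$k$-admissible* if $\mathrm{err}_i(c)\le k$ for all $i$. A *$k$-explanation* is a set of $m_0$ disjoint $k$-admissible tracks, one through each root.

If the ground truth has at most $k$ errors per sample, the $k$-explanations are exactly the possible ground truths. We wish to find one, and to identify the correspondences common to all of them. Corollary 1 of [HG13] does this in the basic setting for $k<\lambda/4$.

### 2.3 Paper organization

Section 3 describes how admissible tracks overlap, and Section 4 derives the algorithm. Section 5 proves the matching lower bound, and Section 6 treats the basic setting. Section 7 concludes. The proofs of two technical propositions are in the appendices.

## 3 Cycle-Consistency and Claw-Freeness

We begin by observing that an edge cannot support two competing correspondences.

**Lemma 1.** *If $t\ne t'$, then $e_{ij}(s,t)+e_{ij}(s,t')\ge1$.*

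*Proof:* At least one of $t,t'$ differs from $\phi_{ij}(s)$, so $w_{ij}(s,t)+w_{ij}(s,t')\ge1$. In the other direction, either one of $t,t'$ is not mapped to $s$, or both are and each has weight $1/2$. Thus $w_{ji}(t,s)+w_{ji}(t',s)\ge 1$. Average the two inequalities. $\square$

The *conflict graph* has the $k$-admissible tracks as vertices, with an edge between distinct tracks that meet. A graph is *claw-free* if no vertex has three pairwise non-adjacent neighbors.

**Proposition 1.** *Suppose two distinct $k$-admissible tracks meet, and let $I$ be the set of shapes on which they agree. Then*

$$
\max(|I|,\,n-|I|)\le 2kn/\lambda. \tag{1}
$$

*Hence the conflict graph has no edges if $k<\lambda/4$, and it is claw-free if $k<\lambda/3$.*

*Proof:* Let $b$ be the number of undirected edges leaving $I$. By Lemma 1, the two tracks have total error at least one on each of them. Summing over either side of the cut gives $b\le 2k\min(|I|,n-|I|)$. The variational definition of $\lambda$ gives $b\ge\lambda|I|(n-|I|)/n$. Together these prove (1).

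If $k<\lambda/4$, then (1) is impossible. If $k<\lambda/3$, it gives $|I|>n/3$. Three disjoint tracks meeting a track $c$ would then contain more than $n$ of its $n$ samples. $\square$

## 4 Constrained Optimization via Stable Sets

### 4.1 Recovery theorem

We consider two classes of inputs.

- **(D)** $\lambda\ge\theta n$ for a fixed $\theta>0$, and the maps are arbitrary.
- **(E)** $\mathcal G$ is $d$-regular, all adjacency eigenvalues except the largest have absolute value at most $10^{-4}d$, and the input is bijective.

Class (D) contains the complete graph and, with high probability, the Erdős–Rényi graphs of constant density considered in [HG13].

**Theorem 4.1.** *For inputs in (D) or (E) with $k<\lambda/3$, a deterministic polynomial-time algorithm*

1. *decides whether a $k$-explanation exists;*
2. *if so, finds one whose maps are closest to the input in the L1 objective of [HG13];*
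3. *lists the correspondences that belong to every $k$-explanation.*

The proof needs the following proposition, which is proved in Appendix A.

**Proposition 2.** *Under these assumptions, all $k$-admissible tracks can be listed in polynomial time.*

**Proof of Theorem 4.1:** List the admissible tracks through the roots. Their conflict graph is claw-free by Proposition 1. Tracks through the same root are adjacent, so a stable set has size at most $m_0$. The stable sets of size $m_0$ are exactly the $k$-explanations.

Let $\mathrm{agr}(c)$ count the pairs $(i,j)\in\mathcal E$ with $\phi_{ij}(c(i))=c(j)$. The L1 objective of an explanation equals $(m+m_0)|\mathcal E|-2\sum_c\mathrm{agr}(c)$. Give $c$ the weight $m_0|\mathcal E|+1+\mathrm{agr}(c)$. A maximum-weight stable set then has maximum size and, subject to that, maximum agreement. Such a set can be found in polynomial time in every claw-free graph [Min80, NT01, FOS14]. This proves parts 1 and 2.

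For part 3, take a pair of samples and delete all tracks containing both. The remaining graph is claw-free. The pair is matched in every explanation exactly when no stable set of size $m_0$ remains. $\square$

### 4.2 A derived exact recovery condition

Beyond 25%, one accurate sample per track is enough for uniqueness. Its location need not be known.

**Corollary 1.** *Let $\mathcal G$ be complete and $k<n/3$. Suppose the ground truth is a $k$-explanation, and each of its tracks $c$ has a shape $i$ with $\mathrm{err}_i(c)<n-3k$. Then the algorithm returns the ground truth.*

*Proof:* Suppose another admissible track $c'$ meets $c$. By (1), their agreement set and its complement both have at least $n-2k$ elements. Apply Lemma 1 to the edges from $i$ to the opposite side. This gives $\mathrm{err}_i(c)+\mathrm{err}_i(c')\ge n-2k$, a contradiction. $\square$

For $k<n/4$ the extra condition holds automatically, and we obtain the 25% bound.

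**Example.** Let $n=2h+1$ and $m=m_0=2$, and take an integer $k$ with $(n+1)/4<k<n/3$. Divide the shapes into two sets of size $h$ and one extra shape. Put swaps on a $k$-regular bipartite graph between the two sets, and identity maps on all other pairs. The all-identity ground truth has no errors at the extra shape, so Corollary 1 recovers it.

However, it disagrees with $hk$ undirected edges. Swapping the samples on one of the two sets gives consistent maps that disagree with only $h(h-k)+h<hk$ edges. The ground truth is therefore not optimal for the SDP of [HG13], or for any other relaxation of their integer program.

## 5 Hardness Analysis

### 5.1 Hardness theorem

In this section and the next, $\mathcal G$ is complete and the input is bijective. Given a ground truth, define the *loss* of arbitrary maps $\psi_{ij}:S_i\to S_j$ as

$$
\frac{1}{m_0n^2}\,\#\{(c,i,j): c\text{ a ground truth track},\ i\ne j,\ \psi_{ij}(c(i))\ne c(j)\}.
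$$

If the ground truth is an $n/3$-explanation, the input maps have loss at most $1/3$.

**Theorem 5.1.** *For every $\epsilon\in(0,1/8)$ there are infinitely many $n$ for which the following hold, with $n$ fixed and $m$ growing.*

1. *It is NP-hard to distinguish inputs with an $n/3$-explanation from inputs with no $(1/2-\epsilon)n$-explanation.*
2. *Suppose the ground truth is promised to be an $n/3$-explanation and to be the only $(1/2-\epsilon)n$-explanation. Unless NP = RP, no randomized polynomial-time algorithm achieves loss at most $1/3-\epsilon$ with probability at least $2/3$ on all such inputs.*

*Both statements remain true under either of the restrictions $m_0=m/4$ and $m_0\ge(1-\epsilon)m$.*

We first construct an instance with fractional maps between a few groups of shapes. We then convert it into an instance with bijections.

### 5.2 Templates

A *template* has $q\ge2$ groups, and group $g$ has a set $V_g$ of *atoms*. Some atoms of $V_1$ are roots. The atoms are partitioned into *blocks*. A block has at most one atom in each group, and its *type* is the set of groups that it occupies.

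Two blocks of disjoint types may be *linked* with a positive weight that is a multiple of $1/6$. For atoms $u,u'$, let $W(u,u')$ be $1$ if they lie in the same block, the link weight if their blocks are linked, and $0$ otherwise. We require

$$
\sum_{u'\in V_h}W(u,u')\le1\qquad\text{for every atom }u\text{ and group }h. \tag{2}
$$

A *template track* is a tuple $a\in V_1\times\dots\times V_q$. Define the support of an atom and the defect of $a$ by

$$
\sigma_a(u)=\frac1q\sum_{h=1}^qW(u,a_h),\qquad \mathrm{def}(a)=1-\min_g\sigma_a(a_g).
$$

Call $a$ *legal* if $\mathrm{def}(a)<1/2$. A *solution* consists of disjoint legal tracks, one through each root.

**Lemma 2.** *Every legal track is a union of blocks.*

*Proof:* By (2), the supports within a group sum to at most one. The atoms of a legal track are therefore exactly those with support greater than $1/2$. Atoms in the same block have equal support. $\square$

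We may *pad* a template with unlinked one-atom blocks that are not roots. Their support is at most $1/q$, so they lie on no legal track. In particular, we may assume that all $V_g$ have the same size.

**Proposition 3.** *For every $q$ and $\epsilon\in(0,1/8)$ there are an integer $K$ and infinitely many $n$ with the following property. Every template with $q$ groups can be converted in polynomial time into a bijective input on $n$ shapes. There are $n/q$ shapes for each group $g$, each with sample set $V_g\times\{1,\dots,K\}$, and:*

1. *for every template track $a$ and index $\kappa$, the track that chooses $(a_g,\kappa)$ throughout each group $g$ is $n\,\mathrm{def}(a)$-admissible;*
2. *every $(1/2-\epsilon)n$-admissible track has this form, with $a$ legal.*

The proof is in Appendix B. We take $S_1$ in group 1, and let its roots be the copies of the template roots.

Suppose all legal tracks have defect at most $\rho\le1/2-\epsilon$. Then the $\rho n$-explanations and the $(1/2-\epsilon)n$-explanations coincide. Each consists of one template solution in each of the $K$ copies.

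### 5.3 The construction

**Formulas.** We reduce from exactly-one satisfiability [Sch78]. Each clause contains at most three literals, on distinct variables, and requires exactly one of them to be true.

A Boolean formula can be put in this form without changing its number of solutions. Write it using conjunctions and negations. For each gate $\xi=\ell\wedge\ell'$, introduce fresh variables $\zeta_1,\zeta_2,\zeta_3$ and the clauses

$$
\{\neg\ell,\xi,\zeta_1\},\qquad\{\neg\ell',\xi,\zeta_2\},\qquad\{\zeta_1,\zeta_2,\zeta_3\}.
$$

For each value of $(\ell,\ell')$ these have exactly one solution, and it has $\xi=\ell\wedge\ell'$. A one-literal clause makes the output true.

**Rings.** Partition the groups into three types $\alpha,\beta,\gamma$, with $1\in\alpha$. Each variable receives a ring of some length $L\ge3$. It has blocks $A_j,B_j,C_j$ of these respective types, for $j\in\mathbb Z_L$. Its *triples* are

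$$
T_j=\{A_j,B_j,C_j\},\qquad F_j=\{A_j,B_{j-1},C_{j+1}\}.
$$

Within each triple, every pair is linked with weight $1/2$. Choosing all $T_j$ will mean true, and choosing all $F_j$ will mean false.

To *open* $C_j$, replace it by two blocks called *ports*. One takes its place and links in $T_j$, and the other does so in $F_{j-1}$. For a literal $\ell$ of the variable, write $P[\ell]$ for the port that the ring occupies when $\ell$ is true. The other port is $P[\neg\ell]$. Each opening uses a fresh index $j$, and rings are taken long enough to allow this. We may also identify two ports from different rings.

**Lemma 3.** *Three pairwise linked blocks of types $\alpha,\beta,\gamma$ form a triple. If disjoint triples cover all $A_j$ of a ring, they are all the $T_j$ or all the $F_j$.*

*Proof:* Before opening, $A_j$ is linked to $C_j,C_{j+1}$, and $B_j$ is linked to $C_j,C_{j+2}$. So the only common neighbor of $A_j,B_j$ is $C_j$, and that of $A_j,B_{j-1}$ is $C_{j+1}$. Openings and identifications between different rings create no additional common neighbor.

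Each $A_j$ lies only in $T_j$ and $F_j$. Since $T_j$ meets $F_{j+1}$, choosing $T_j$ forces $T_{j+1}$. $\square$

**Clauses.** Take $q=6$, with $\alpha=\{1,2\}$, $\beta=\{3,4\}$ and $\gamma=\{5,6\}$. For each clause, do the following.

1. For each pair of its literals $\ell,\ell'$, make fresh openings in their rings and identify $P[\ell]$ with $P[\ell']$.
2. Add a block $Z$ of type $\{1,2,3\}$.
3. For each of its literals $\ell$, make another fresh opening and write $P_\ell$ for the port $P[\neg\ell]$. Add blocks $Y_\ell$ of type $\{1,2,3\}$, $U_\ell$ of type $\{4,5,6\}$ and $H_\ell$ of type $\{4\}$, with the links below.

| Link | $Z,U_\ell$ | $Y_\ell,U_\ell$ | $Y_\ell,H_\ell$ | $Y_\ell,P_\ell$ | $H_\ell,P_\ell$ |
|---|---|---|---|---|---|
| Weight | $1/3$ | $1/3$ | $2/3$ | $1/2$ | $1/2$ |

All atoms of group 1, apart from later padding, are roots.

We check (2). A ring block or port has at most two links toward any group, each of weight $1/2$. The blocks $Z$ and $U_\ell$ have at most three links, each of weight $1/3$. The two links of $H_\ell$ go toward disjoint types. Finally, $Y_\ell$ has total weight $1$ toward group 4 and $5/6$ toward each of groups 5 and 6.

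**Lemma 4.** *The legal tracks are exactly the ring triples and the sets*

$$
\{Z,U_\ell\},\qquad\{Y_\ell,U_\ell\},\qquad\{Y_\ell,H_\ell,P_\ell\}
$$

*belonging to the clauses. Each has defect $1/3$.*

*Proof:* By Lemma 2, the block types of a legal track partition $\{1,\dots,6\}$. There are three possibilities.

*Types $\{1,2\},\{3,4\},\{5,6\}$.* A ring triple has defect $\frac46\cdot\frac12=\frac13$. Otherwise a link is missing by Lemma 3, and the defect is at least $\frac26+\frac26\cdot\frac12=\frac12$.

*Types $\{1,2,3\},\{4,5,6\}$.* The defect is $\frac36\cdot\frac23=\frac13$ if the blocks are linked, and $\frac12$ otherwise.

*Types $\{1,2,3\},\{4\},\{5,6\}$.* The middle block is some $H_\ell$. If the first block is not $Y_\ell$, the support in group 4 is at most $1/2$. If the first is $Y_\ell$ but the last is not $P_\ell$, the support in group 5 is $1/3$. In the remaining case, the values of $1-\sigma_a$ on the three blocks are

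$$
\tfrac16\cdot\tfrac13+\tfrac26\cdot\tfrac12=\tfrac29,\qquad
\tfrac36\cdot\tfrac13+\tfrac26\cdot\tfrac12=\tfrac13,\qquad
\tfrac46\cdot\tfrac12=\tfrac13 .\qquad\square
$$

**Lemma 5.** *The solutions of the template correspond bijectively to the satisfying assignments.*

*Proof:* By Lemmas 3 and 4, a solution assigns a value to each variable. The identified ports prevent two literals of a clause from both being true. The root in $Z$ uses some $U_\ell$. The root in $Y_\ell$ must then use $P_\ell$. The ring does not occupy this port, so $\ell$ is true.

Conversely, fix a satisfying assignment. Its ring triples are disjoint. For a false literal $\ell$, the port $P_\ell$ is occupied, so $Y_\ell$ must use $U_\ell$. Hence $Z$ must use $U_{\ell^*}$, where $\ell^*$ is the true literal, and $Y_{\ell^*}$ must use $H_{\ell^*}$ and $P_{\ell^*}$. These forced tracks are disjoint and form a solution. $\square$

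### 5.4 Proof of Theorem 5.1

Part 1 follows from Lemmas 4 and 5 and Proposition 3.

For the restrictions on $m_0$, note that lengthening a ring by one adds one root and one atom to every group. A ring of polynomial length therefore gives $m_0\ge(1-\epsilon)m$. Further padding gives $m=4m_0$ if desired.

For part 2, we use the theorem of Valiant and Vazirani [VV86]: NP = RP if a randomized polynomial-time algorithm finds, with probability at least $1/2$, the satisfying assignment of every Boolean formula that has exactly one. By Lemma 5, our reduction turns such a formula into an input satisfying the promise. We show that maps of loss at most $1/3-\epsilon$ reveal the value of any chosen variable.

Suppose its ring has $o$ openings, and there are $p$ template roots outside this ring. Give the ring a length $L>(p+o)/\epsilon$. Then $m_0=K(L+p)$.

Given maps $\psi$, let $N_T$ count the mistakes $(c,i,j)$ that they make on the $KL$ copies of this ring's triples $T_j$. Define $N_F$ in the same way. Both counts can be computed without knowing the assignment.

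Each of the $3L-o$ blocks of the ring that are not ports lies in one $T$-triple and one $F$-triple, and these share nothing else. In each copy, the block has $n/3$ samples. For each of these samples and each of the other $2n/3$ shapes, $\psi$ is wrong for at least one of the two tracks. Therefore

$$
\tfrac12(N_T+N_F)\ \ge\ \tfrac12K(3L-o)\frac{2n^2}{9}=Kn^2\Big(\frac L3-\frac o9\Big).
$$

The count for the true value of the variable is at most $(1/3-\epsilon)K(L+p)n^2$. By the choice of $L$, this is strictly less than the right side. So the smaller of $N_T,N_F$ identifies the value.

Carry out this construction for each variable in turn, repeating the algorithm and taking majorities to reduce the failure probability. This finds the satisfying assignment in randomized polynomial time. $\square$

## 6 Removing Sample Selection

The clauses of Section 5 leave some samples unused. With ring types of unequal size, we can use every sample at a slightly larger error rate.

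**Theorem 6.1.** *For every $\epsilon\in(0,1/8)$ there are infinitely many fixed $n$ for which the following holds with $m_0=m$. It is NP-hard to distinguish inputs with a $4n/11$-explanation from inputs with no $(1/2-\epsilon)n$-explanation. Unless NP = RP, a $4n/11$-explanation cannot be found in randomized polynomial time even if it is the only $(1/2-\epsilon)n$-explanation.*

*Proof:* Take $q=11$ and rings with $|\alpha|=|\beta|=3$ and $|\gamma|=5$. For each clause, make one fresh opening per literal. Add a block $Z$ of type $\alpha\cup\beta$, a block $U$ of type $\gamma$, and a block $Y_\ell$ of type $\alpha\cup\beta$ for each literal. Add the links

$$
\{Z,P[\neg\ell]\},\qquad\{Y_\ell,P[\ell]\},\qquad\{Y_\ell,U\},
$$

all of weight $1/3$. Each new block has at most three links, and a port has total weight $5/6$ toward each group outside its type. So (2) holds.

A clause with $r$ literals adds $r+1$ atoms to every group. No padding is needed, and making all atoms of group 1 roots gives $m_0=m$.

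By Lemma 2, a legal track has types $(\alpha,\beta,\gamma)$ or $(\alpha\cup\beta,\gamma)$. In the first case, a ring triple has defect $\frac8{11}\cdot\frac12=\frac4{11}$. A missing $\alpha$–$\beta$ link gives defect at least $\frac3{11}+\frac5{22}=\frac12$, and any other missing link gives at least $\frac5{11}+\frac3{22}>\frac12$. In the second case, the defect is $\frac6{11}\cdot\frac23=\frac4{11}$ for linked blocks and $\frac6{11}$ otherwise. Thus the legal tracks are the ring triples and the displayed pairs.

In a solution, $Z$ needs a free port, so some literal is true. For each true literal $\ell$, the block $Y_\ell$ must use $U$, so at most one is true. Conversely, if exactly one literal is true, the choices of $Z$ and all $Y_\ell$ are forced and disjoint. Solutions therefore correspond bijectively to satisfying assignments. Apply Proposition 3 and [VV86]. $\square$

## 7 Conclusions and Future Work

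For consistent shape maps with sample selection on the complete model graph, there are two distinct thresholds. Uniqueness is guaranteed below one quarter. Efficient recovery of everything the input determines continues below one third and, unless NP = RP, stops there.

Two questions remain open. The first is the exact threshold in the basic setting, which we have only placed in $[1/3,4/11]$. The second is whether Theorem 4.1 holds on every model graph. Proposition 1 does, so it would suffice to extend Proposition 2.

## A Proof of Proposition 2

In both classes, we show that every admissible track can be reconstructed from a constant number $r$ of its samples, called *seeds*. The algorithm tries all $(nm)^r$ lists of seeds and keeps the admissible results. The constants are large and have not been optimized. Fix an admissible track $c$.

### A.1 Dense model graphs

If $n<6$, try all tracks. Otherwise, Fiedler's inequality $\lambda\le\frac n{n-1}d_{\min}$ [Fie73] shows that every degree is at least $5\lambda/6$.

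Put $b_{ij}=\frac12-e_{ij}$ on edges and $b_{ij}=0$ elsewhere. For every $i$,

$$
\sum_jb_{ij}(c(i),c(j))\ \ge\ \frac{5\lambda}{12}-k\ >\ \frac{\theta n}{12}. \tag{3}
$$

Given seeds $t_l\in S_{j_l}$, *decode* shape $i$ by choosing a sample $s$ with $\sum_lb_{ij_l}(s,t_l)>0$, or an arbitrary sample if there is none. By Lemma 1, at most one sample has a positive sum.

Take $r=\lceil72\theta^{-2}\ln(24/\theta)\rceil$ independent uniform samples of $c$ as seeds. Since $|b_{ij}|\le1/2$, Hoeffding's inequality and (3) show that a given shape is decoded incorrectly with probability at most $e^{-r\theta^2/72}\le\theta/24$. By Markov's inequality, with probability at least $1/2$ fewer than $\theta n/12$ shapes are incorrect.

In that event, decode again using all $n$ decoded samples as seeds. Each incorrect seed changes the sum in (3) by at most one. The sum stays positive for every $i$, so the result is exactly $c$. $\square$

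### A.2 Expanders

Let $\nu=10^{-4}$. Let $M$ be the $nm\times nm$ matrix whose block $(i,j)$ is $1/d$ times the permutation matrix of $\phi_{ij}$ on edges, and zero elsewhere. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms.

**Lemma 6.** *There is a matrix $M'$ with $\|M-M'\|\le\sqrt\nu$ whose columns have Euclidean norm at most $1/(2\sqrt{\nu n})$.*

*Proof:* For a matrix $Y$ with columns $y_u$, put $\Sigma(Y)=n^{-1/2}\sum_u\|y_u\|$. By convex separation, it suffices to show that

$$
\langle M,Y\rangle\le\sqrt\nu+\frac{\Sigma(Y)}{2\sqrt\nu}\qquad\text{whenever }\|Y\|_*=1.
$$

Write $Y=UV^T$ with $\|U\|_F=\|V\|_F=1$. Let $U_i,V_i$ be the rows belonging to $S_i$, and set $P_i=(U_i^TU_i)^{1/2}$ and $Q_i=(V_i^TV_i)^{1/2}$. Then $\sum_i\|P_i\|_F^2=\sum_i\|Q_i\|_F^2=1$. Polar decomposition gives $\|Y_{ij}\|_*=\|P_iQ_j\|_*$, and

$$
\langle P_i,Q_j\rangle\le\|P_iQ_j\|_*\le\big(\|P_i\|_F\|Q_j\|_F\langle P_i,Q_j\rangle\big)^{1/2}.
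$$

The last step is Hölder's inequality with Schatten exponents $4,2,4$, applied to $P_i^{1/2}\cdot P_i^{1/2}Q_j^{1/2}\cdot Q_j^{1/2}$.

We have $|\langle M,Y\rangle|\le\frac1d\sum_{\mathcal E}\|Y_{ij}\|_*$. Cauchy–Schwarz and the eigenvalue assumption now give

$$
\langle M,Y\rangle^2\le\Big(\frac1d\sum_{\mathcal E}\|P_i\|_F\|Q_j\|_F\Big)\Big(\frac1d\sum_{\mathcal E}\langle P_i,Q_j\rangle\Big)\le\nu+\frac1n\sum_{i,j}\|Y_{ij}\|_* .
$$

The nuclear norm of a block is at most the sum of its column norms. Cauchy–Schwarz over $i$ then bounds the last term by $\Sigma(Y)$. Finally, $\sqrt{\nu+\Sigma}\le\sqrt\nu+\Sigma/(2\sqrt\nu)$. $\square$

By convex optimization, we can compute in polynomial time an $M'$ satisfying both bounds up to a factor of two. Let $\mathbf 1_c$ be the indicator vector of $c$. Since $k<\lambda/3<2d/5$, the restriction of $M\mathbf 1_c$ to $S_i$ is a probability vector with mass at least $3/5$ at $c(i)$.

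Take $r=\nu^{-2}$ independent uniform samples of $c$, and let $z$ be $n$ times the average of the corresponding columns of $M'$. Then

$$
\mathbb E\|z-M'\mathbf 1_c\|^2\le \frac{n}{r\nu}=\nu n.
$$

So some list of seeds gives $\|z-M\mathbf 1_c\|\le3\sqrt{\nu n}$. Choose the largest coordinate of $z$ on each shape. Each incorrect choice contributes at least $1/50$ to the squared distance. Thus at most $450\nu n<n/20$ choices are incorrect.

Now repeatedly replace each choice by the plurality of the images of the neighboring choices. Let $B$ and $B'$ be the incorrect shapes before and after a round, with $|B|\le n/20$. Each shape in $B'$ has at least $d/10$ neighbors in $B$. If $\mathbf A$ is the adjacency matrix and $J$ the all-ones matrix, then

$$
|B'|/400\le\|(\mathbf A/d-J/n)\mathbf 1_B\|^2\le\nu^2|B|.
$$

Hence $|B'|\le|B|/2$, and $\lceil\log_2n\rceil$ rounds produce $c$. $\square$

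## B Proof of Proposition 3

**Completing the weights.** Let $W_{gh}$ be the restriction of $W$ to $V_g\times V_h$, so that $W_{gg}=I$. For $g<h$, repeatedly add $1/6$ to an entry whose row and column sums are both below one. This ends with a doubly stochastic matrix $W_{gh}+E_{gh}$. Put $E_{hg}=E_{gh}^T$ and $E_{gg}=0$.

Take an integer $K>1/\epsilon$, let $D=6K$, and define

$$
\widehat W_{gh}=W_{gh}\otimes I_K+E_{gh}\otimes J_K/K .
$$

The matrix $D\widehat W_{gh}$ has nonnegative integer entries and all line sums equal to $D$. By repeatedly removing perfect matchings, write it as a sum of permutation matrices $\Pi_{gh}^r$, $r\in\mathbb Z_D$. We choose these so that $\Pi_{hg}^r=(\Pi_{gh}^r)^T$ and $\Pi_{gg}^r=I$.

**The input maps.** Take any integer $\tau$ for which $\eta:=D^22^{-\tau}/\epsilon^2<\epsilon$. The shapes are the pairs $(g,x)$ with $x=(x_0,\dots,x_\tau)\in\mathbb Z_D^{\tau+1}$. Each group has $t=D^{\tau+1}$ shapes, and $n=qt$. The map from $(g,x)$ to $(h,y)$ has matrix $\Pi_{gh}^{R(x,y)}$, where

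$$
R(x,y)=x_0+y_0+x_1y_1+\dots+x_\tau y_\tau\pmod D.
$$

Since $R$ is symmetric, the input is bijective.

For a track $c$, let $f(h,y)$ be the unit vector of its sample on $(h,y)$. Define the probability vector

$$
v_c(g,x)=\frac1n\sum_{h,y}\Pi_{gh}^{R(x,y)}f(h,y).
$$

Its coordinate at $c(g,x)$ is $1-\mathrm{err}_{(g,x)}(c)/n$.

For fixed $x$, the function $R(x,\cdot)$ takes all values equally often. So if $c$ has a constant value $\hat a_g$ on each group $g$, then $v_c(g,x)$ does not depend on $x$, and

$$
\frac{\mathrm{err}_{(g,x)}(c)}n=1-\frac1q\sum_h\widehat W_{gh}(\hat a_g,\hat a_h). \tag{4}
$$

Since $\widehat W_{gh}\ge W_{gh}\otimes I_K$ entrywise, part 1 follows.

**Votes are nearly constant on each group.** We use the standard character estimate for inner products. Let $\omega=e^{2\pi\mathrm i/D}$ and $0\ne j\in\mathbb Z_D$. The $D\times D$ matrix $(\omega^{jxy})$ has a Gram matrix with entries $D\cdot\mathbf 1[jx=jx']$. Its squared norm is therefore $D\gcd(j,D)\le D^2/2$. Taking tensor products shows that $(\omega^{jR(x,y)})$ has norm at most $t2^{-\tau/2}$. The same bound holds for the matrices

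$$
\Gamma_r(x,y)=\mathbf 1[R(x,y)=r]-\frac1D=\frac1D\sum_{j\ne0}\omega^{j(R(x,y)-r)}.
$$

Let $\bar v_g=\frac1n\sum_{h,y}\widehat W_{gh}f(h,y)$, which is a probability vector. Then

$$
v_c(g,\cdot)-\bar v_g=\frac1n\sum_{h,r}(\Gamma_r\otimes\Pi_{gh}^r)f(h,\cdot).
$$

There are $qD$ terms and $\|f(h,\cdot)\|=\sqrt t$, so

$$
\sum_x\|v_c(g,x)-\bar v_g\|^2\le D^22^{-\tau}t. \tag{5}
$$

**Admissible tracks are constant on each group.** Let $c$ be $(1/2-\epsilon)n$-admissible. Let $c^*$ be the track that chooses a fixed largest coordinate of $\bar v_g$ throughout each group $g$. Every other coordinate of $\bar v_g$ is at most $1/2$. So wherever $c$ differs from $c^*$, we have $\|v_c(g,x)-\bar v_g\|\ge\epsilon$. By (5), the two tracks differ on at most $\eta n$ shapes.

It follows that $v_c$ and $v_{c^*}$ differ by at most $\eta<\epsilon$ in every coordinate. Thus $v_{c^*}(g,x)$ has mass greater than $1/2$ at $c(g,x)$. This probability vector does not depend on $x$, and it has at most one such coordinate. Hence $c$ is constant on each group, with some value $(a_g,\kappa_g)$.

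**Conclusion.** The entries of $\widehat W_{gh}$ and $W_{gh}\otimes I_K$ differ by at most $1/K<\epsilon$. By (4), for every $g$,

$$
\frac1q\sum_{h:\,\kappa_h=\kappa_g}W(a_g,a_h)>\frac12 .
$$

Every copy index that occurs is therefore used by more than half of the groups, so all $\kappa_g$ are equal. The inequality now says that $a$ is legal. This proves part 2. $\square$
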